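# Newton's method for generalized equations: a sequential implicit function theorem without Lipschitz derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a strongly regular generalized equation whose single-valued part is Lipschitz continuous in a parameter. Dontchev and Rockafellar proved that, if the derivative is jointly Lipschitz continuous, then the whole sequence of Newton iterates is locally a Lipschitz function of the parameter and the starting point. We extend their theorem to derivatives with an arbitrary concave joint modulus of continuity $\omega$. For every $\omega$, the new estimate is attained by a scalar equation, up to a constant factor in $\omega$. Hölder dependence is guaranteed if and only if $\omega(t)\le t^{1-C/\log\log(1/t)}$ for some $C$ and all small $t$. In particular it can fail for an $\alpha$-Hölder derivative, $0<\alpha<1$, where the worst-case modulus has the form $\exp(-c(\log (1/t))^\beta)$ with $\beta=\log(1+\alpha)/\log(1+1/\alpha)$. In finite dimensions, replacing the derivative by suitable divided differences restores Lipschitz dependence for every $\omega$.

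**Keywords** Newton's method, generalized equations, strong regularity, metric regularity, implicit function theorems, modulus of continuity.

**Mathematics Subject Classification** 49J53, 49K40, 65J15, 90C31

## 1 Introduction and Background

Newton's method converges superlinearly near a nonsingular zero of any continuously differentiable function. The same hypothesis makes the zero a Lipschitz function of the right side of the equation. A Lipschitz derivative is needed for neither fact. This paper asks how stable the iterates are, uniformly in the iteration count, when the derivative is not Lipschitz continuous.

Let $P,X,Y$ be Banach spaces, $f:P\times X\to Y$ and $F:X\rightrightarrows Y$. We study the *generalized equation*

$$f(p,x)+F(x)\ni0 \tag{1.1}$$

near a solution $\bar x$ for the parameter value $\bar p$, and write $S(p)$ for its set of solutions. Equations correspond to $F=0$, and variational inequalities to normal cone mappings $F$. Throughout, $f$ is Fréchet differentiable in $x$, and $f$ and $D_xf$ are continuous. Put

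$$L(p,w;x)=f(p,w)+D_xf(p,w)(x-w),\qquad G(x)=L(\bar p,\bar x;x)+F(x).$$

Robinson [11] introduced strong regularity of $G$ as the substitute for nonsingularity, and Josephy [7] used it to prove convergence of Newton's method. Developing an idea of Dontchev [3], Dontchev and Rockafellar [4] regarded the Newton sequence as an implicit function $\xi(u,p)$ of the starting point $u$ and the parameter $p$, with values in $l_\infty(X)$. Their main result [4, Theorem 3.1] adds joint Lipschitz continuity of $D_xf$ to conditions (A1) and (A2) below. It concludes that $\xi$ is locally Lipschitz continuous, with

$$\widehat{\operatorname{lip}}_u(\xi;(\bar x,\bar p))=0,\qquad \widehat{\operatorname{lip}}_p(\xi;(\bar x,\bar p))\le\bar\kappa\bar\nu, \tag{1.2}$$

where $\bar\kappa$ and $\bar\nu$ are the constants in those conditions.

Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1] weakened strong regularity to metric regularity and obtained the Aubin property for convergent Newton sequences. Cunis and Kolmanovsky [2] allowed perturbations that change from step to step. Both works retain Lipschitz assumptions on the derivative or on the linearized model. For rougher derivatives there are convergence theorems, such as that of Piétrus [9] for Hölder derivatives, which is uniform in the parameter, and that of Ferreira and Silva [6] under a majorant condition. These compare a Newton sequence with a solution. We know of no earlier determination of the modulus of continuity of $\xi$ for such derivatives.

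We treat every concave modulus $\omega$ of $D_xf$. After preparations in Section 2, we show in Section 3 that the estimate behind (1.2) remains valid with one additional term, given by a scalar recursion. This contains [4, Theorem 3.1], and a version for metric regularity contains the Aubin property of [1]. In Section 4 we construct, for each joint modulus $\omega$, an equation attaining the additional term up to a constant factor in $\omega$. This identifies exactly which moduli guarantee Lipschitz or Hölder dependence. The failure of Hölder dependence is already visible for

$$v+|w|^{3/2}=0,\qquad w+|v|^{3/2}=0.$$

The Jacobian at the origin is the identity, and each individual iterate is locally Hölder continuous in the starting point. Yet $\xi$ is not Hölder continuous, with any exponent, in any neighborhood of the origin. Section 5 shows that divided differences remove this effect when $X$ is finite-dimensional.

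We now fix terminology. The closed ball of radius $a$ about $x$ is $\mathbb B_a(x)$. The symbol $\operatorname{lip}$ denotes the infimum of the Lipschitz constants over neighborhoods of a point. The symbol $\widehat{\operatorname{lip}}_p$ denotes the same infimum for Lipschitz continuity in $p$, uniformly in the other variable. A *localization* of a mapping is obtained by intersecting its graph with a product neighborhood of a point of the graph.

**Regularity.** *The mapping $G$ is strongly regular at $\bar x$ for $0$ if $G^{-1}$ has a single-valued Lipschitz localization $\sigma$ at $0$ for $\bar x$. It is metrically regular there if, for some $\kappa$,*

$$\operatorname{dist}(x,G^{-1}(y))\le\kappa\operatorname{dist}(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$

*The infimum of such $\kappa$ is the regularity modulus.*

Strong regularity implies metric regularity with modulus $\operatorname{lip}(\sigma;0)$, as well as local closedness of the graph.

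**Modulus.** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.*

A modulus is subadditive, and $\omega(t)/t$ is nonincreasing. Our assumptions are the following.

- **(A1)** $G$ is strongly regular at $\bar x$ for $0$, and $\bar\kappa=\operatorname{lip}(\sigma;0)$.
- **(A2)** $\bar\nu=\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))<\infty$.
- **(A3)** There are a modulus $\omega$ and a continuous nondecreasing function $\pi$ with $\pi(0)=0$ such that, near $(\bar p,\bar x)$,
$$\|D_xf(p,x)-D_xf(p',x')\|\le\omega\big(\|x-x'\|+\pi(\|p-p'\|)\big).$$

When $\pi(t)=t$ we call $\omega$ a *joint modulus* of $D_xf$. A uniformly continuous function on a ball has a concave modulus of continuity, so (A3) holds automatically when $P$ and $X$ are finite-dimensional.

We use two known results. The first is Robinson's theorem, in the form of [4, Theorem 1.1]. The second is a special case of [5, Theorem 5G.3].

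**Theorem 1.1 (implicit function theorem).** *Under (A1) and (A2), the mapping $S$ has a single-valued Lipschitz localization $s$ at $\bar p$ for $\bar x$.*

**Theorem 1.2 (regularity under perturbation).** *Let $G$ be metrically regular at $\bar x$ for $0$ with modulus $\bar\kappa$, and let its graph be locally closed at $(\bar x,0)$. For each $\kappa>\bar\kappa$ there are $a_0,b>0$ with the following property. If $h:X\to Y$ is continuous and affine, $\|h(\bar x)\|\le b$, $\|Dh\|\le b$, and*

$$z\in\mathbb B_{a_0}(\bar x),\qquad y\in(h+G)(z),\qquad\|y\|\le b,$$

*then $h+G$ has a zero $z'$ with $\|z-z'\|\le\kappa\|y\|$. Under (A1), the constants can be chosen so that $h+G$ has at most one zero in $\mathbb B_{a_0}(\bar x)$.*

In (A3) it suffices to control the derivative in $x$, as a standard interpolation argument shows.

**Lemma 1.3.** *Assume (A2), and suppose that $\|D_xf(p,x)-D_xf(p,x')\|\le\omega_0(\|x-x'\|)$ near $(\bar p,\bar x)$ for a modulus $\omega_0$. Let $\nu>\bar\nu$. Then (A3) holds with $\omega=5\omega_0$ and with $\pi$ defined by $\pi(t)\,\omega_0(\pi(t))=\nu t$.*

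*Proof.* Let $t=\|p-p'\|>0$, $h=\pi(t)$ and $\|v\|=1$. Expanding $f(p,x+hv)$ and $f(p',x+hv)$ at $x$ and subtracting, we get

$$h\,\|(D_xf(p,x)-D_xf(p',x))v\|\le2\nu t+2h\omega_0(h)=4h\omega_0(h).$$

The left side of (A3) is therefore at most $\omega_0(\|x-x'\|)+4\omega_0(\pi(t))$. □

## 2 Newton's iteration and its uniform convergence

**Newton sequences.** *A point $z$ is a Newton iterate from $w$ for $p$ if*

$$L(p,w;z)+F(z)\ni0. \tag{2.1}$$

*The set $\Xi(u,p)$ consists of all $\{x_k\}_{k\ge1}\in l_\infty(X)$ such that, with $x_0=u$, each $x_{k+1}$ is a Newton iterate from $x_k$ for $p$.*

The norm of $l_\infty(X)$ is $\sup_{k\ge1}\|x_k\|$. The constant sequence $\bar\xi$ with terms $\bar x$ belongs to $\Xi(\bar x,\bar p)$. We first compare two single steps.

**Lemma 2.1.** *Assume (A2), (A3) and the hypothesis of Theorem 1.2. Let $\kappa>\bar\kappa$ and $\nu>\bar\nu$. For all small enough $a,c>0$ the following holds. Let $p,p'\in\mathbb B_c(\bar p)$ and $w,w',z\in\mathbb B_a(\bar x)$, where $z$ is a Newton iterate from $w$ for $p$. Put $t=\|p-p'\|$ and $\delta=\|w-w'\|$. Then there is a Newton iterate $z'$ from $w'$ for $p'$ with*

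$$\|z-z'\|\le\kappa\big[\nu t+\delta\omega(\delta)+\|z-w\|\,\omega(\delta+\pi(t))\big]. \tag{2.2}$$

*If $p'=p$ and $w'=z$, it satisfies*

$$\|z-z'\|\le\kappa\,\delta\omega(\delta). \tag{2.3}$$

*Under (A1), at most one Newton iterate from $w'$ for $p'$ lies in $\mathbb B_a(\bar x)$.*

*Proof.* Set $h=L(p',w';\cdot)-L(\bar p,\bar x;\cdot)$ and $y=L(p',w';z)-L(p,w;z)$. Then $y\in(h+G)(z)$, and the zeros of $h+G$ are the Newton iterates from $w'$ for $p'$. By continuity of $f$ and $D_xf$, Theorem 1.2 applies when $a$ and $c$ are small. It gives the uniqueness assertion and an iterate $z'$ with $\|z-z'\|\le\kappa\|y\|$. Now

$$
\begin{aligned}
-y={}&[f(p,w)-f(p',w)]+[f(p',w)-L(p',w';w)]\\
&+[D_xf(p,w)-D_xf(p',w')](z-w).
\end{aligned}\tag{2.4}
$$

By (A2), (A3) and the mean value inequality, these three terms are bounded by the three terms in the bracket in (2.2). If $p'=p$ and $w'=z$, then $y=f(p,z)-L(p,w;z)$, which has norm at most $\delta\omega(\delta)$. □

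The next result is of a familiar kind, compare [4,6,9]. We need it in terms of step lengths.

**Theorem 2.2 (uniform convergence).** *Assume (A1)–(A3) and let $\kappa>\bar\kappa$. Let $a>0$ be small enough, and let $c>0$ be small enough depending on $a$. Then for $u\in\mathbb B_a(\bar x)$ and $p\in\mathbb B_c(\bar p)$, exactly one sequence $\xi(u,p)=\{x_k(u,p)\}\in\Xi(u,p)$ lies in $\mathbb B_a(\bar x)$. It converges to $s(p)$, and its step lengths $\ell_k=\|x_{k+1}-x_k\|$ satisfy*

$$\ell_{k+1}\le\kappa\,\ell_k\,\omega(\ell_k),\qquad \ell_0\le C(\|u-\bar x\|+\|p-\bar p\|), \tag{2.5}$$

*with $C$ independent of $(u,p)$.*

*Proof.* Fix $\nu>\bar\nu$, and take $a,c$ as in Lemma 2.1 with $\kappa\omega(2a)\le1/2$ and $\kappa\nu c\le a/2$. The point $\bar x$ is a Newton iterate from itself for $\bar p$. Hence (2.2) gives, from any $u\in\mathbb B_a(\bar x)$, an iterate $x_1$ with

$$\|x_1-\bar x\|\le\kappa\nu\|p-\bar p\|+\tfrac12\|u-\bar x\|\le a.$$

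It is unique in $\mathbb B_a(\bar x)$. This gives the bound on $\ell_0$ and, by induction, existence and uniqueness of the sequence.

The first inequality in (2.5) is (2.3). It implies $\ell_{k+1}\le\ell_k/2$, so the sequence has a limit $x$. For small $a$ and $c$, the pairs

$$\big(x_{k+1},\,L(\bar p,\bar x;x_{k+1})-L(p,x_k;x_{k+1})\big)\in\operatorname{gph}G$$

lie in a closed neighborhood of $(\bar x,0)$ in which this graph is closed. Passing to the limit gives $x\in S(p)$, so $x=s(p)$. □

## 3 An implicit function theorem for a general modulus

Let $\omega$ be a modulus and let $r,d\ge0$ with $\omega(r)<1$. Define

$$r_0=r,\quad d_0=d,\qquad r_{k+1}=r_k\,\omega(r_k),\qquad d_{k+1}=r_k\,\omega(d_k), \tag{3.1}$$

and set

$$\Omega_\omega(r,d)=\sup_{k\ge1}d_k.$$

The sequence $r_k$ is a majorant for step lengths in the tradition of Kantorovich, see [8]. The sequence $d_k$ will control the separation of two Newton sequences.

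The function $\Omega_\omega$ is nondecreasing in both arguments. If $d\le r$, then $d_k\le r_k\le r\,\omega(r)^k$. Since each $d_k$ tends to zero with $d$, it follows that $\Omega_\omega(r,d)\to0$ as $d\to0$.

**Theorem 3.1 (sequential implicit function theorem).** *Assume (A1)–(A3). For any $\varepsilon>0$, $\lambda>\bar\kappa\bar\nu$ and $K>2\bar\kappa$, there are neighborhoods $U$ of $\bar x$ and $Q$ of $\bar p$ such that, for all $u,u'\in U$ and $p,p'\in Q$,*

$$\|\xi(u,p)-\xi(u',p')\|_\infty\le\varepsilon\|u-u'\|+\lambda\|p-p'\|+\Omega_{K\omega}(r,d), \tag{3.2}$$

*where*

$$r=\|x_1(u,p)-u\|,\qquad d=\|u-u'\|+\lambda\|p-p'\|+\pi(\|p-p'\|).$$

*In particular, $\xi$ is uniformly continuous on $U\times Q$.*

*Proof.* Choose $\kappa>\bar\kappa$, $\nu>\bar\nu$ and $0<\eta\le\min\{\varepsilon/5,1/4\}$ with

$$\kappa\nu\le(1-\eta)\lambda,\qquad2\kappa\le(1-\eta)K. \tag{3.3}$$

Take $U=\mathbb B_a(\bar x)$ and $Q=\mathbb B_c(\bar p)$ as in Lemma 2.1 and Theorem 2.2, with

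$$K\omega(3a)\le\eta,\qquad\pi(2c)\le a. \tag{3.4}$$

Let $x_k,x_k'$ be the two sequences, and put $\delta_k=\|x_k-x_k'\|$ and $t=\|p-p'\|$. Let $r_k,d_k$ be given by (3.1) for the modulus $K\omega$. Then $r_k$ is nonincreasing, and $\|x_{k+1}-x_k\|\le r_k$ by (2.5).

We may shrink the neighborhoods of admissible $(u,p)$ so that both sequences lie in $\mathbb B_{a/5}(\bar x)$ and $\kappa\nu t\le a/5$. The right side of (2.2) is then at most $2a/5$. The iterate supplied by Lemma 2.1 thus lies in $\mathbb B_a(\bar x)$ and equals $x'_{k+1}$. Therefore

$$\delta_{k+1}\le(1-\eta)\lambda t+\eta\delta_k+\tfrac12(1-\eta)K r_k\,\omega(\delta_k+\pi(t)). \tag{3.5}$$

Put $M_0=0$ and $M_k=\max_{1\le j\le k}d_j$. We claim that

$$\delta_k\le\eta^k\delta_0+\lambda t+M_k\qquad(k\ge0). \tag{3.6}$$

This is clear for $k=0$. If it holds for $k$, then

$$\delta_k+\pi(t)\le d_0+M_k\le2d_j\quad\text{for some }j\in\{0,\dots,k\}.$$

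Since $\omega$ is subadditive and $r_k\le r_j$,

$$\tfrac12Kr_k\,\omega(\delta_k+\pi(t))\le Kr_j\,\omega(d_j)=d_{j+1}\le M_{k+1}.$$

Inserting this in (3.5) yields

$$\delta_{k+1}\le(1-\eta)\lambda t+\eta(\eta^k\delta_0+\lambda t+M_k)+(1-\eta)M_{k+1},$$

which implies (3.6) for $k+1$. Taking the supremum over $k\ge1$ gives (3.2). Uniform continuity follows because $\Omega_{K\omega}(r,d)\le\Omega_{K\omega}(2a,d)\to0$ as $d\to0$. □

To make (3.2) explicit we evaluate $\Omega_\omega$. For $0<\alpha<1$ put

$$\beta=\frac{\log(1+\alpha)}{\log(1+1/\alpha)}\in(0,1),\qquad c_\alpha=\beta^{-\beta}(1-\beta)^{-(1-\beta)}.$$

For a general modulus, let $\chi^+$ and $\chi^-$ be the upper and lower limits, as $t\to0$, of

$$\Big(1-\frac{\log\omega(t)}{\log t}\Big)\log_2\log\frac1t.$$

They lie in $[0,\infty]$ and are unchanged when $\omega$ is multiplied by a positive constant. We use the conventions $e^{-\infty}=1/\infty=0$.

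The evaluation balances the growth of a perturbation against the decay of the steps. Such a balance is standard in proofs of Hölder regularity in hyperbolic dynamics, see for instance [10].

**Lemma 3.2.** *Let $0<r<1$ and $\omega(r)<1$.*

*(a) If $\omega(t)=\mu t$, then $\Omega_\omega(r,d)=\mu rd$.*

*(b) If $\omega(t)=(\mu t)^\alpha$ with $0<\alpha<1$, then for $0<d\le r$,*

$$\Omega_\omega(r,d)\le\frac1\mu\exp\Big(-c_\alpha\Big(\log\frac rd\Big)^\beta\Big(\log\frac1{\mu r}\Big)^{1-\beta}\Big),$$

*with equality along a sequence of values $d\to0$.*

*(c) For every modulus, the number $\gamma=\liminf_{d\to0}\log\Omega_\omega(r,d)/\log d$ satisfies*

$$e^{-\chi^+}\le\gamma\le\min\Big\{e^{-\chi^-},\frac1{1+\chi^+}\Big\}.$$

*Proof.* (a) Here $d_{k+1}=\mu r_kd_k\le d_k$, so the supremum is $d_1$.

(b) We have $\mu r_k=(\mu r)^{(1+\alpha)^k}$ and $d_k/r_k=(d/r)^{\alpha^k}$. Hence

$$\log\frac1{\mu d_k}=\alpha^k\log\frac rd+(1+\alpha)^k\log\frac1{\mu r}. \tag{3.7}$$

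The weighted arithmetic–geometric mean inequality says that $x+y\ge c_\alpha x^\beta y^{1-\beta}$ for $x,y\ge0$, with equality when $x/\beta=y/(1-\beta)$. Since $\alpha^\beta(1+\alpha)^{1-\beta}=1$, applying it to (3.7) gives the stated bound for every $k$. For each $k\ge1$ there is a value of $d$ giving equality, and these values tend to zero.

(c) Put $A_k=-\log d_k$, $B_k=-\log r_k$ and $\psi(T)=T+\log\omega(e^{-T})$. The function $\psi$ is nondecreasing, and $\chi^\pm$ are the upper and lower limits of $\psi(T)(\log_2T)/T$ as $T\to\infty$. The recursion becomes

$$A_{k+1}=A_k-\psi(A_k)+B_k,\qquad B_{k+1}=2B_k-\psi(B_k), \tag{3.8}$$

and

$$\gamma=\liminf_{A_0\to\infty}\ \inf_{k\ge1}A_k/A_0.$$

We have $\gamma\le1$, because $d_1\ge\omega(r)d$ for $d\le r$. This settles each upper bound when the index in it is zero.

The numbers $B_k$ are positive and increase to infinity. From $B_{k+1}\le2B_k-\psi(B_0)$ we get $B_k=O(2^k)$. Thus, with $n=\lfloor\log_2(T/\log_2T)\rfloor$,

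$$n\sim\log_2T,\qquad B_0+\dots+B_{n-1}=o(T)\qquad(T\to\infty). \tag{3.9}$$

*First upper bound.* Let $0<\tau<\chi^-$ and $e^{-\tau}<\theta<1$. Take $A_0=T$ large, and suppose that $A_k\ge\theta T$ for all $k$. Then $\psi(A_k)\ge\tau A_k/\log_2A_k>0$, so $A_k\le2T$ for $k\le n$ by (3.8) and (3.9). Consequently

$$A_n\le\Big(1-\frac\tau{\log_2(2T)}\Big)^nT+o(T)=(e^{-\tau}+o(1))T,$$

a contradiction. Hence $\gamma\le\theta$, and so $\gamma\le e^{-\chi^-}$.

*Second upper bound.* Let $0<\tau'<\tau<\chi^+$. There are arbitrarily large $T$ with $\psi(T)\ge\tau T/\log_2T$. Take $A_0=(1+\tau')T$. If $A_k\ge T$ for all $k$, then monotonicity of $\psi$ gives

$$A_n\le A_0-n\psi(T)+o(T)\le(1+\tau'-\tau+o(1))T<T,$$

again a contradiction. Hence $\gamma\le1/(1+\tau')$, and we let $\tau'$ increase to $\chi^+$.

*Lower bound.* Let $\chi^+<\tau<\infty$ and $0<\theta<e^{-\tau}$. Now $\psi(T)=o(T)$, so $B_{k+1}/B_k\to2$. The least $m$ with $B_m\ge T$ therefore satisfies $m\sim\log_2T$. Put $q=1-\tau/\log_2(\theta T)$, so that $q^m\to e^{-\tau}$.

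Take $A_0=T$ large. Whenever $A_k\ge\theta T$, we have $A_{k+1}\ge A_k-\psi(A_k)\ge qA_k$. By induction, $A_k\ge q^kT\ge\theta T$ for $k\le m$. For $k>m$ we have $A_k\ge B_k\ge T$, since $d\le r$. Thus $\gamma\ge\theta$, which proves $\gamma\ge e^{-\chi^+}$. □

Let $\Gamma(\varrho,t)$ denote the supremum of $\|\xi(u,p)-\xi(u',p')\|_\infty$ over all $u,u'\in\mathbb B_\varrho(\bar x)$ and $p,p'\in\mathbb B_\varrho(\bar p)$ with $\|u-u'\|+\|p-p'\|\le t$.

**Corollary 3.3 (explicit estimates).** *Assume (A1) and (A2).*

*(a) If $D_xf$ is jointly Lipschitz continuous near $(\bar p,\bar x)$, then $\xi$ is Lipschitz continuous near $(\bar x,\bar p)$ and (1.2) holds.*

*(b) If only $\widehat{\operatorname{lip}}_x(D_xf;(\bar p,\bar x))<\infty$, then for any $\varepsilon>0$ and $\lambda>\bar\kappa\bar\nu$ there is $C$ such that, near $(\bar x,\bar p)$ and with $r$ as in Theorem 3.1,*

$$\|\xi(u,p)-\xi(u',p')\|_\infty\le\varepsilon\|u-u'\|+\lambda\|p-p'\|+Cr\|p-p'\|^{1/2}.$$

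*(c) If $D_xf$ is jointly $\alpha$-Hölder continuous near $(\bar p,\bar x)$, with $0<\alpha<1$, then*

$$\liminf_{\varrho\to0}\ \liminf_{t\to0}\ \frac{-\log\Gamma(\varrho,t)}{(\log(1/t))^\beta(\log(1/\varrho))^{1-\beta}}\ge c_\alpha. \tag{3.10}$$

*(d) If $D_xf$ has a joint modulus with $\chi^+<\infty$, then $\xi$ is Hölder continuous near $(\bar x,\bar p)$ with every positive exponent less than $e^{-\chi^+}$.*

*Proof.* By (2.5), $r\to0$ as $(u,p)\to(\bar x,\bar p)$. Thus (a) follows from (3.2) and Lemma 3.2(a). So does (b), because Lemma 1.3 gives (A3) with $\omega$ linear and $\pi(t)$ a multiple of $\sqrt t$. For a joint modulus, (2.5) and (3.2) give

$$\Gamma(\varrho,t)\le Ct+\Omega_{K\omega}(C\varrho,Ct)$$

for a constant $C$ and all small $\varrho$. Now (c) and (d) follow from parts (b) and (c) of Lemma 3.2. □

Part (a) is [4, Theorem 3.1]. The hypotheses of (b) are those of the convergence theorem [4, Theorem 2.1], so (b) describes what remains when the extra assumption of [4, Theorem 3.1] is dropped.

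The comparison argument also works when the iterates are not unique.

**Theorem 3.4 (version for metric regularity).** *Assume (A2), (A3) and the hypothesis of Theorem 1.2. For any $\varepsilon>0$, $\lambda>\bar\kappa\bar\nu$ and $K>2\bar\kappa$, there are neighborhoods $U$ of $\bar x$ and $Q$ of $\bar p$ with the following property. Let $u,u'\in U$ and $p,p'\in Q$. Let $\{x_k\}\in\Xi(u,p)$ be convergent and contained in $U$, and let $r_k\ge\|x_{k+1}-x_k\|$ be nonincreasing. With $d$ as in Theorem 3.1, put $d_0=d$ and $d_{k+1}=Kr_k\omega(d_k)$. Then there is a convergent $\{x_k'\}\in\Xi(u',p')$ such that*

$$\sup_{k\ge1}\|x_k-x_k'\|\le(1+\varepsilon)M,\qquad M=\varepsilon\|u-u'\|+\lambda\|p-p'\|+\sup_{k\ge1}d_k.$$

*Proof.* Choose $\kappa,\nu,\eta$ as in the proof of Theorem 3.1. Choose $a,c$ as in Lemma 2.1, satisfying (3.4) and $2\kappa\nu c\le a/5$. Take $U=\mathbb B_{a/5}(\bar x)$ and $Q=\mathbb B_c(\bar p)$. We may assume $(u,p)\ne(u',p')$, so $M>0$.

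Starting from $x_0'=u'$, select iterates by (2.2), and put $\delta_k=\|x_k-x'_k\|$. If $\delta_k\le2a/5$, then $x_k'\in\mathbb B_{3a/5}(\bar x)$ and

$$\delta_{k+1}\le a/5+2\eta(2a/5)\le2a/5.$$

The construction therefore continues indefinitely. The proof of (3.6) used only (3.5), monotonicity of $r_k$ and the recursion for $d_k$. Hence $\delta_k\le M$ for $k\ge1$.

To obtain convergence we change the tail. Choose $n\ge2$ with $\|x_k-x_n\|\le\eta M$ for all $k\ge n-1$. Then $\|x_n'-x_{n-1}'\|\le\min\{3M,6a/5\}$. After $x_n'$, select the iterates by (2.3) instead. Each step is then at most $\eta$ times the preceding one, so

$$\|x_k'-x_n'\|\le\min\{4\eta M,2a/5\}\qquad(k>n).$$

The iterates stay in $\mathbb B_a(\bar x)$, as Lemma 2.1 requires, and they converge. For $k>n$ we have $\|x_k-x_k'\|\le(1+5\eta)M\le(1+\varepsilon)M$. □

For a linear joint modulus, the choice $r_k\equiv\operatorname{diam}U$ recovers the Aubin property proved in [1].

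## 4 Sharpness and an inverse function version

A lower bound requires one equation for which the loss allowed by (2.2) occurs at every step. We obtain it by placing a cusp of the derivative at each point of a Newton sequence.

**Theorem 4.1 (an extremal equation).** *For every modulus $\omega$ there is $g\in C^1(\mathbb R)$ with*

$$g(0)=0,\qquad g'(0)=1,\qquad|g'(x)-g'(x')|\le\omega(|x-x'|),$$

*and there is a Newton sequence $u_0>u_1>\dots\to0$ for $g(x)=0$, with steps $\ell_j=u_j-u_{j+1}\ge\frac34u_j$, such that the following holds. For the equation $g(x)=p$, all large $j$ and all $0<d\le\ell_j/2$,*

$$
\begin{aligned}
\|\xi(u_j,0)-\xi(u_j-d,0)\|_\infty&\ge\Omega_{\omega/4}(\ell_j,d),\\
\|\xi(u_{j-1},0)-\xi(u_{j-1},-d)\|_\infty&\ge\Omega_{\omega/4}(\ell_j,d).
\end{aligned}\tag{4.1}
$$

*Proof.* Let $W(t)=\int_0^t\omega$. Concavity gives $t\omega(t)/2\le W(t)\le t\omega(t)$. Choose $\ell_0>0$ with $\omega(\ell_0)\le1/4$, and define $\ell_{k+1}=2W(\ell_k/2)$. Then

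$$\tfrac14\ell_k\,\omega(\ell_k)\le\ell_{k+1}\le\tfrac14\ell_k. \tag{4.2}$$

Put $u_k=\sum_{i\ge k}\ell_i\le\frac43\ell_k$ and $Z=\{0,u_0,u_1,\dots\}$, and define

$$g(x)=x-\int_0^x\omega(\operatorname{dist}(\tau,Z))\,d\tau.$$

Subadditivity of $\omega$ shows that $g'$ has modulus $\omega$. The integral over $[u_{k+1},u_k]$ equals $2W(\ell_k/2)=\ell_{k+1}$. Hence $g(u_k)=u_k-u_{k+1}=\ell_k$, and for $0\le\delta\le\ell_k/2$,

$$g(u_k-\delta)=\ell_k-\delta+W(\delta),\qquad g'(u_k-\delta)=1-\omega(\delta).$$

For $p\le0$, the Newton iterate from $u_k-\delta$ is therefore $u_{k+1}-\delta^+$, where

$$\delta^+=\frac{(\ell_k-\delta)\omega(\delta)+W(\delta)-p}{1-\omega(\delta)}\ge\tfrac12\ell_k\,\omega(\delta). \tag{4.3}$$

With $\delta=0$, this shows that $\{u_k\}$ is a Newton sequence for $p=0$. It also shows that the iterate from $u_{j-1}$ for $p=-d$ is $u_j-d$.

To prove both inequalities, take $p\in\{0,-d\}$ and write the Newton sequence from $u_j-d$ as $u_{j+k}-\delta_k$, with $\delta_0=d$. Let $r_k,d_k$ be given by (3.1) for $\omega/4$, with $r=\ell_j$. By (4.2), $d_k\le r_k\le\ell_{j+k}$. By (4.3), $\delta_k\ge d_k$ up to and including the first index $m\ge1$ at which $\delta_m>\ell_{j+m}/2$. If there is no such index, we are done. Otherwise, for $k>m$,

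$$d_k\le\ell_{j+k}\le\ell_{j+m}/4<\delta_m.$$

In both cases $\sup_{k\ge1}|\delta_k|\ge\sup_{k\ge1}d_k$, which gives (4.1). □

**Corollary 4.2 (classification of moduli).** *Fix a modulus $\omega$, and consider all problems satisfying (A1) and (A2) for which $\omega$ is a joint modulus of $D_xf$.*

*(a) The function $\xi$ is Lipschitz continuous near $(\bar x,\bar p)$ for all of them if and only if $\omega(t)=O(t)$ as $t\to0$.*

*(b) It is Hölder continuous near $(\bar x,\bar p)$ for all of them if and only if, for some $C$ and all small $t$,*

$$\omega(t)\le t^{\,1-C/\log\log(1/t)}.$$

*(c) If $\chi^+=\chi^-=\chi<\infty$, the supremum of the Hölder exponents valid for all of them is $e^{-\chi}$.*

*(d) If $\omega(t)=(\mu t)^\alpha$ with $0<\alpha<1$, equality holds in (3.10) for one of them. Thus neither $\beta$ nor $c_\alpha$ can be improved.*

*Proof.* The condition in (b) says that $\chi^+<\infty$. All the positive assertions thus follow from Corollary 3.3. For the equation in Theorem 4.1, all large $j$ and all small $t$,

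$$\Gamma(u_j,t)\ge\Omega_{\omega/4}(\ell_j,t)\ge\tfrac14\ell_j\,\omega(t).$$

This proves necessity in (a). Lemma 3.2(c) then gives necessity in (b) and the upper bound in (c). Lemma 3.2(b), together with $\log\ell_j\sim\log u_j$, gives (d). □

Every $\chi\in(0,\infty)$ occurs in (c). Indeed, $t^{1-\chi/\log_2\log(1/t)}$ is increasing and concave for small $t$, so it agrees near zero with a modulus.

The exponent $\beta$ is also attained by a system of elementary functions.

**Example 4.3.** Let $0<\alpha<1$ and $q=1+\alpha$. Consider, near the origin of the Euclidean plane,

$$v+|w|^q=0,\qquad w+|v|^q=0.$$

Write $[v]=\operatorname{sgn}(v)|v|^\alpha$ and $J=1-q^2[v][w]$. The Newton iterate from $(v,w)$ is

$$v^+=\frac\alpha J\big(|w|^q-q[w]|v|^q\big),\qquad w^+=\frac\alpha J\big(|v|^q-q[v]|w|^q\big).$$

If $|w|\le|v|^q$ and $v$ is small, then

$$|v^+|\ge\tfrac14\alpha^2|w|^\alpha|v|^q,\qquad|w^+|\ge\tfrac14\alpha^2|v|^q, \tag{4.4}$$

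and the same holds with the coordinates exchanged.

Fix a small $u>0$. The iterates from $(u,0)$ alternate between the two axes. For the sequence from $(u,d)$, with $0<d\le u^q$, let $\delta_k$ be the absolute value of the coordinate that vanishes in the first sequence at step $k$. Let $E_k$ be the absolute value of the other coordinate. Both sequences stay near the origin by Theorem 2.2.

By (4.4), there is $C$, independent of $d$, such that

$$E_k\ge e^{-Cq^k},\qquad\delta_k\ge d^{\alpha^k}e^{-Cq^k}$$

up to and including the first $k\ge1$ with $\delta_k>E_k^q$. Whether or not that index occurs before a given $n\ge1$, we obtain

$$\sup_{k\ge1}\delta_k\ge d^{\alpha^n}e^{-Cq^{n+1}}.$$

Choose the least $n$ with $(q/\alpha)^n\ge\log(1/d)$. Since $(q/\alpha)^\beta=q$, we have $\alpha^n\log(1/d)\le q^n\le q(\log(1/d))^\beta$. The two sequences are therefore at distance at least $\exp(-C'(\log(1/d))^\beta)$, with $C'$ independent of $d$. As $d\to0$, this eventually exceeds every positive power of $d$.

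**Example 4.4.** The term $r\|p-p'\|^{1/2}$ in Corollary 3.3(b) is attained as well. Let $\zeta$ be smooth and compactly supported on $\mathbb R$, with $\zeta(0)=0$ and $\zeta'(0)=1$. Take $F=0$ and, for $p\in\mathbb R^2$,

$$f(p,x)=x+|p_1|\,\zeta(z),\qquad z=(x-p_2)/\sqrt{|p_1|},$$

with $f(p,x)=x$ when $p_1=0$. Then $D_xf=1+\sqrt{|p_1|}\,\zeta'(z)$ is continuous. For $p_1\neq0$,

$$D_x^2f=\zeta''(z),\qquad|\partial_{p_1}f|=|\zeta(z)-z\zeta'(z)/2|,\qquad\partial_{p_2}f=-\sqrt{|p_1|}\,\zeta'(z).$$

These are bounded near the origin, so Corollary 3.3(b) applies. From $u$, the first iterate for $p=(0,u)$ is $0$, so $r=|u|$. For $p'=(t,u)$ with $t>0$, it is $u\sqrt t/(1+\sqrt t)$.

We turn to the inverse function version. The converse in [4, Theorem 3.2] assumes a locally closed graph of $F$, convergence of the sequences, and a Lipschitz modulus less than one in $u$. None of these assumptions is needed.

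**Theorem 4.5 (inverse function version).** *Let $f(p,x)=g(x)-p$, with $P=Y$ and $Dg$ uniformly continuous near $\bar x$. The following are equivalent:*

*(i) $g+F$ is strongly regular at $\bar x$ for $\bar p$;*

*(ii) $\Xi$ has a continuous single-valued localization $\xi$ at $(\bar x,\bar p)$ for $\bar\xi$, and $p\mapsto x_1(\bar x,p)$ is Lipschitz continuous near $\bar p$.*

*If these conditions hold and $F=0$, then $\xi$ is Lipschitz continuous near $(\bar x,\bar p)$ if and only if $Dg$ is Lipschitz continuous near $\bar x$.*

*Proof.* Strong regularity of $g+F$ is equivalent to that of its partial linearization [4, Theorem 1.2], so (i) is equivalent to (A1). The Newton iterates from $\bar x$ for $p$ are the points of $G^{-1}(p-\bar p)$. Hence (i) implies (ii) by Theorems 2.2 and 3.1.

Assume (ii), and let $z\in G^{-1}(p-\bar p)$ with $(z,p)$ close to $(\bar x,\bar p)$. The sequence consisting of $z$ followed by $\xi(z,p)$ belongs to $\Xi(\bar x,p)$. By continuity it is close to $\bar\xi$, so it equals $\xi(\bar x,p)$. Thus $z=x_1(\bar x,p)$. This shows that $y\mapsto x_1(\bar x,\bar p+y)$ is a Lipschitz localization of $G^{-1}$, proving (i).

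Finally, let $F=0$. Then $Dg(u)$ is invertible near $\bar x$, and

$$x_1(u,p)-x_1(u,\bar p)=Dg(u)^{-1}(p-\bar p).$$

If $\xi$ is Lipschitz continuous, letting $p$ range over a fixed ball shows that $u\mapsto Dg(u)^{-1}$ is Lipschitz continuous in operator norm. Then so is $Dg$ near $\bar x$. The converse is Corollary 3.3(a). □

## 5 Recovering Lipschitz dependence by divided differences

The loss of Lipschitz continuity comes from the last term of (2.4), which compares the derivative at points whose distance can be far smaller than the step. In finite dimensions it can be avoided by using the classical discretized Newton method [8].

Let $e_1,\dots,e_n$ be a basis of $X$ consisting of unit vectors, and choose $N$ with $\sum|v_i|\le N\|\sum v_ie_i\|$. For $h>0$ define the linear mapping $A_h(p,w)$ by

$$A_h(p,w)e_i=\frac{f(p,w+he_i)-f(p,w)}h.$$

Given $h_0>0$ and $K>0$, consider the iteration

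$$f(p,x_k)+A_{h_k}(p,x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad h_{k+1}=Kh_k\,\omega(h_k). \tag{5.1}$$

**Theorem 5.1 (Lipschitz dependence for every modulus).** *Assume (A1)–(A3) and $\dim X<\infty$. Let $\varepsilon>0$, $\lambda>\bar\kappa\bar\nu$ and $K>(N+1)\bar\kappa$. For every small enough $h_0$ there are $a>0$ and a neighborhood of $(\bar x,\bar p)$ on which (5.1), with $x_0=u$, generates a unique sequence $\tilde\xi(u,p)$ in $\mathbb B_a(\bar x)$. This sequence converges to $s(p)$ and satisfies $\|x_{k+1}-x_k\|\le h_k$. On that neighborhood,*

$$\|\tilde\xi(u,p)-\tilde\xi(u',p')\|_\infty\le\varepsilon\|u-u'\|+\lambda\|p-p'\|.$$

*Proof.* Choose $\kappa>\bar\kappa$, $\nu>\bar\nu$ and $0<\eta\le\min\{\varepsilon,1/4\}$ with

$$(N+1)\kappa\le K,\qquad\kappa\nu(1+2N\eta)\le(1-\eta)\lambda.$$

The function $w\mapsto f(p,w+he_i)-f(p,w)$ has derivative of norm at most $\omega(h)$. Hence, locally and in the notation of Lemma 2.1,

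$$\|A_h(p,w)-D_xf(p,w)\|\le N\omega(h),\qquad\|A_h(p,w)-A_h(p',w')\|\le\frac Nh\big(2\nu t+\omega(h)\delta\big).$$

By the first inequality, Theorem 1.2 applies to the discretized steps for all small $a,c,h$, and gives uniqueness of iterates in $\mathbb B_a(\bar x)$. The decomposition (2.4), with $A_h$ in place of $D_xf$, replaces (2.2) by

$$\|z-z'\|\le\kappa\Big[\nu t+\delta\big(\omega(\delta)+N\omega(h)\big)+N\frac{\|z-w\|}h\big(2\nu t+\omega(h)\delta\big)\Big]. \tag{5.2}$$

Take $a,c,h_0$ so small that

$$\kappa\big(\omega(2a)+2N\omega(h_0)\big)\le\eta,\qquad K\omega(h_0)\le\tfrac12,\qquad2\lambda c\le a/5.$$

Then $h_{k+1}\le h_k/2$. Comparison with the constant sequence in (5.2) gives

$$\|x_{k+1}-\bar x\|\le\kappa\nu\|p-\bar p\|+\eta\|x_k-\bar x\|.$$

So for $u\in\mathbb B_{a/5}(\bar x)$ and $p\in\mathbb B_c(\bar p)$, the sequence exists and stays in $\mathbb B_{a/5}(\bar x)$. The argument for (2.3) gives

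$$\ell_{k+1}\le\kappa\ell_k\big(\omega(\ell_k)+N\omega(h_k)\big).$$

For $(u,p)$ close enough to $(\bar x,\bar p)$ we have $\ell_0\le\eta h_0$, and then $\ell_k\le\eta h_k$ for all $k$ by induction. Convergence to $s(p)$ follows as in Theorem 2.2.

For two such sequences, the right side of (5.2) is at most $(1-\eta)\lambda t+\eta\delta_k\le2a/5$. By uniqueness in $\mathbb B_a(\bar x)$,

$$\delta_{k+1}\le(1-\eta)\lambda t+\eta\delta_k.$$

Hence $\delta_k\le\eta^k\delta_0+\lambda t$, which proves the estimate. □

For an $\alpha$-Hölder derivative, the numbers $h_k$ converge to zero with order $1+\alpha$. Thus (5.1) retains, as an R-order, the order that (2.5) guarantees for Newton's method. On the system of Example 4.3, its sequences depend Lipschitz continuously on the starting point, while the exact Newton sequences satisfy no Hölder estimate.
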